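# A Short Proof and the Sharp Constant in the Error Bound for the Multitaper Whittle Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang, Craigmile, and Zhu stated an error bound for the L₁ penalized multitaper Whittle estimator under a sparsity assumption and a compatibility condition. We give a short proof by a single comparison of objective values, under the same assumptions and over the same range of positive tuning parameters. The proof gives the constant 2 where 3/2 is printed. Equivalently, it gives the printed inequalities with the compatibility constant c₀ replaced by the equally admissible 3c₀/4. This change is unavoidable: a Gaussian example at a fixed sample size shows that 3/2 can fail with positive probability and that 2 is best possible. We also prove the printed inequalities with c₀ unchanged whenever the printed uniform bound for the log spectrum is at most 2.**

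***Index Terms*—Basis expansion; compatibility condition; lasso; multitaper spectral estimates; Whittle likelihood.**

## I. Introduction

The spectral density function (SDF) describes how the variance of a stationary time series is distributed over frequency [1]. Multitaper (MT) estimators [2] of the SDF control leakage, but can remain noisy. Tang, Craigmile, and Zhu [3] reduce this noise by expanding the log SDF in a basis and fitting the coefficients with an MT version of the Whittle likelihood [4] and a lasso penalty [5]. Their main theorem is a deterministic bound on the L₁ error of the fitted coefficients.

Bounds of this type are usually derived from a basic inequality and a compatibility condition (e.g., [6], [7, ch. 6]). The proof in [3] shows that the minimizer's error lies in a cone, and then bounds that error on the true support. In its equation (21), the bound on the support is asserted for the whole vector. This step is not justified, and filling it with the cone inequality changes the constant from 3/2 to 6.

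The closest general argument is that of van de Geer [8, Theorem 2.1], who bounds the whole error using a margin condition on the expected loss and a convex conjugate. Our use of the full L₁ norm in the basic inequality, and the completion of the square, come from [7] and [8]. Huang and Zhang [9] work instead with optimality conditions and the symmetrized Bregman divergence. We use their device, together with a scalar comparison in the spirit of Bach [10], for a supplementary result. Lower bounds involving compatibility constants are known for least squares prediction (e.g., [11]).

We show directly that every point outside an explicit ball has a larger objective value than the true coefficient vector. This replaces the three stages of locating the minimizer in a cone, bounding it on the support, and passing to the whole vector. No margin function, conjugate, or optimality condition is needed. The ingredients are classical; our contribution is the shorter arrangement and the determination of the correct constant.

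Section II defines the estimator, Section III states the bound, and Section IV examines the constant. We conclude in Section V. Appendix A contains the entire proof of the main theorem, and Appendices B and C prove the two results about the constant.

## II. The penalized MT-Whittle estimator

Let $X_1,\ldots,X_N$ be observations of a real stationary process with SDF $S$. Given orthonormal tapers $\{h_{k,t}\}$, the MT estimator is

$$\widehat S^{(\mathrm{mt})}(f)=\frac1K\sum_{k=1}^K\Big|\sum_{t=1}^N h_{k,t}X_te^{-i2\pi ft}\Big|^2 .$$

We evaluate it at $f_j=j/N$ for $j=1,\ldots,M$, where $M=\lceil N/2\rceil-1$. Let $\phi(f)\in\mathbb R^p$ be a vector of basis functions, and write $\phi_j=\phi(f_j)$. For $\lambda>0$, the estimator $\widehat\beta$ analyzed in [3] is any minimizer of

$$Q(\beta)=\sum_{j=1}^M\Big\{\phi_j^T\beta+\widehat S^{(\mathrm{mt})}(f_j)e^{-\phi_j^T\beta}\Big\}+\lambda\|\beta\|_1,$$

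and $\log\widehat S(f)=\phi^T(f)\widehat\beta$.

With $R_j=\widehat S^{(\mathrm{mt})}(f_j)/S(f_j)\ge0$ and $\psi(x)=e^x-x-1\ge0$, define

$$D(v)=\sum_{j=1}^MR_j\,\psi(\phi_j^Tv),\qquad z=\sum_{j=1}^M(R_j-1)\phi_j,\qquad Z=\|z\|_\infty .$$

## III. Theory

We work under the assumptions of [3].

**Assumption (A1)** The model $\log S(f)=\phi^T(f)\beta^0$ holds, and $\|\phi(f)\|_\infty\le B$ for all $f$. (For the coefficient bound in Theorem 1, the model is needed only at $f_1,\ldots,f_M$.)

**Assumption (A2)** (Compatibility condition) Let $A$ be the support of $\beta^0$, with $s_0=|A|\ge1$. For some constants $c_0,c_1>0$ and $0<\gamma\le1/2$, the following event has probability tending to one as $M\to\infty$:

$$\frac{D(v)}M\ge\min\Big\{\frac{c_0}{s_0}\|v_A\|_1^2,\ c_1M^{\gamma-\frac12}\|v_A\|_1\Big\}\quad\text{whenever }\|v_{A^c}\|_1\le3\|v_A\|_1 . \tag{1}$$

As in [3], the results are deterministic statements about samples for which (1) holds. We call $\lambda>0$ *admissible* if

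$$2Z\le\lambda<\tfrac23c_1M^{\gamma+\frac12}. \tag{2}$$

The event (14) of [3], namely $Z<c_1M^{\gamma+1/2}/3$, is exactly the event that this range is nonempty. Theorem 1 of [3] asserts that

$$\|\widehat\beta-\beta^0\|_1\le\frac{3\lambda s_0}{2c_0M} \tag{3}$$

throughout the range, and that for $\lambda=2Z$,

$$\|\widehat\beta-\beta^0\|_1\le\frac{3s_0Z}{c_0M},\qquad \sup_f|\log\widehat S(f)-\log S(f)|\le\frac{3Bs_0Z}{c_0M}. \tag{4}$$

**Theorem 1.** *Assume (A1). On the event (1), for every admissible $\lambda$, each $\beta$ with $Q(\beta)\le Q(\beta^0)$ satisfies*

$$\|\beta-\beta^0\|_1\le\frac{\lambda}{\lambda-Z}\cdot\frac{\lambda s_0}{c_0M}\le\frac{2\lambda s_0}{c_0M} \tag{5}$$

*and*

$$\sup_f|\phi^T(f)\beta-\log S(f)|\le B\|\beta-\beta^0\|_1. \tag{6}$$

*In particular, $\widehat\beta$ satisfies (3) and (4) with $3c_0/4$ in place of $c_0$.*

The proof is in Appendix A. We make two remarks.

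First, (A2) asks only for *some* constant $c_0$. If it holds with $c_0$, then it holds with $3c_0/4$, and the range (2) does not involve $c_0$. Thus, under the assumptions of [3] alone, there are constants in (A2) for which all three printed inequalities hold exactly as written.

Second, the theorem does not require exact minimization. It covers any iterate of a numerical algorithm whose objective value is at most $Q(\beta^0)$.

## IV. The constant in the bound

It remains to decide whether (3) and (4) hold for *every* $c_0$ satisfying (1). They do when the bound is small.

**Proposition 1.** *Assume (A1), and suppose that (1) holds and $\lambda$ is admissible. If either $\lambda\ge3Z$ or $3Bs_0Z/(c_0M)\le2$, then (3) holds with $c_0$ unchanged. When $\lambda=2Z$, the second condition also gives (4).*

The proof is in Appendix B. The second condition says that the last bound in (4) is at most 2. Hence, whenever that bound tends to zero in probability, as it must if it is to establish consistency, the printed theorem holds unchanged with probability tending to one.

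Without some such restriction, the printed theorem is false.

**Proposition 2.** *For every $C<2$, there are a stationary Gaussian process with a smooth positive SDF, a basis with $p=2$, and constants $B,c_0,c_1,\gamma$ such that (A1) and (A2) hold with one sine taper, and the following is true. For $N=8$, with positive probability, (1) holds, $\lambda=2Z$ is admissible, and the unique minimizer satisfies*

$$\|\widehat\beta-\beta^0\|_1>\frac{C\lambda s_0}{c_0M},\qquad \sup_f|\log\widehat S(f)-\log S(f)|=B\|\widehat\beta-\beta^0\|_1 .$$

The construction is in Appendix C. Taking $C=3/2$ contradicts (3) and both inequalities in (4). Letting $C$ approach 2 shows that no smaller absolute constant can replace the 2 in (5).

## V. Discussion

One comparison of objective values gives the error bound of [3] with its best constant. We have not proved (3) for every $c_0$ in (A2), because Proposition 2 shows that statement to be false.

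The correction does not affect the order of the bound. Our example concerns the deterministic assertion at a fixed sample size, and it relies on a rare event with a very large estimation error. Proposition 1 shows that the printed constant can fail only when the printed bound is itself large.

The stochastic order of $Z$ is conjectured in [3] after the theorem. It is not part of that theorem, and we do not study it here.

## Appendix A: Proof of Theorem 1

Put $\kappa=c_0M/s_0$ and $L=c_1M^{\gamma+1/2}$. For $v=\beta^0-\beta$, let

$$r=\|v\|_1,\qquad a=\|v_A\|_1,\qquad T=2\lambda a-(\lambda-Z)r .$$

In this notation, (1) says that $D(v)\ge\min\{\kappa a^2,La\}$ if $r\le4a$, and (2) says that $2Z\le\lambda<2L/3$.

By (A1), $\widehat S^{(\mathrm{mt})}(f_j)e^{-\phi_j^T\beta}=R_je^{\phi_j^Tv}$. Since $z^Tv\ge-Zr$ and $\|\beta\|_1-\|\beta^0\|_1\ge r-2a$,

$$Q(\beta)-Q(\beta^0)=D(v)+z^Tv+\lambda(\|\beta\|_1-\|\beta^0\|_1)\ \ge\ D(v)-T. \tag{7}$$

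It is therefore enough for (5) to show that

$$(\lambda-Z)r>\lambda^2/\kappa\quad\Longrightarrow\quad T<D(v). \tag{8}$$

If $r>4a$, then $T\le2\lambda a-\lambda r/2<0\le D(v)$. Otherwise $a>0$, and $T$ lies below both entries of the minimum:

$$T<2\lambda a-\lambda^2/\kappa\le\kappa a^2,\qquad T\le(\lambda+Z)a<La .$$

This proves (8), and hence (5). Inequality (6) is Hölder's inequality. The last assertion follows from $2/c_0=3/\{2(3c_0/4)\}$. ∎

## Appendix B: Proof of Proposition 1

If $\lambda\ge3Z$, then $\lambda/(\lambda-Z)\le3/2$, and (5) gives (3).

Suppose instead that $2Z\le\lambda<3Z$ and $3BZ/\kappa\le2$. We use the notation of Appendix A with $\beta=\widehat\beta$, and set $w_j=\phi_j^Tv$. The function $\lambda^2/(\lambda-Z)$ increases for $\lambda\ge2Z$, so (5) gives

$$|w_j|\le Br\le\frac{9BZ}{2\kappa}\le3 .$$

The function $P(t)=tz^Tv+\lambda(\|\beta^0-tv\|_1-\|\beta^0\|_1)$ is convex, with $P(0)=0$ and $P(1)\ge-T$. For $0<t<1$, the minimality of $\widehat\beta$ and the identity in (7) give

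$$D(v)+P(1)\le D(tv)+P(t)\le D(tv)+tP(1).$$

Thus $\{D(v)-D(tv)\}/(1-t)\le T$. Letting $t\uparrow1$ yields the symmetrized basic inequality (cf. [9, Lemma 1])

$$\sum_{j=1}^MR_jw_j(e^{w_j}-1)\le T. \tag{9}$$

We claim that $w(e^w-1)\ge\frac43\psi(w)$ for $w\ge-3$. Three times the difference is $q(w)=(3w-4)e^w+w+4$, which satisfies $q(0)=q'(0)=0$ and $q''(w)=(3w+2)e^w$. Hence $q$ is convex and nonnegative on $[-2/3,\infty)$. On $[-3,-2/3]$ it is concave with nonnegative endpoint values, since $q(-3)=1-13e^{-3}>0$. This proves the claim.

It follows from (9) that $\frac43D(v)\le T$. The proof of (8) used only the nonnegativity of $D$ and its lower bound, so (8) also holds with $(\frac43D,\frac43\kappa)$ in place of $(D,\kappa)$. Therefore

$$r\le\frac{3\lambda^2}{4\kappa(\lambda-Z)}\le\frac{3\lambda}{2\kappa},$$

which is (3). Setting $\lambda=2Z$ and applying (6) gives (4). ∎

## Appendix C: Proof of Proposition 2

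*The model.* Fix $n\ge100$ and let $B=2n$. Choose a smooth, even, 1-periodic function $\phi:\mathbb R\to[-B,B]^2$ with

$$\phi(\tfrac18)=(1,0),\quad \phi(\tfrac28)=(-2,0),\quad \phi(\tfrac38)=(2n,-2n),\quad \phi(0)=(2n,2n),$$

and with $\phi=(\pm2n,0)$ on $I_\pm$, where $I_+=[\frac1{32},\frac3{32}]$ and $I_-=[\frac5{32},\frac7{32}]$.

Let $\beta^0=(-2n,0)$, and let $\{X_t\}$ be the mean zero Gaussian process with SDF $S=\exp(\phi^T\beta^0)$. Then (A1) holds and $s_0=1$. We use $K=1$ and the first sine taper of [3],

$$h_t=\{2/(N+1)\}^{1/2}\sin\{2\pi t/(N+1)\}.$$

The constants are

$$m=n+\sqrt n,\qquad c_0=\frac{(n-1)(m-1)}{3m^2},\qquad c_1=\frac{2n}3,\qquad\gamma=\frac12 .$$

For $N=8$ we have $M=3$, so $\kappa=(n-1)(m-1)/m^2$ and $L=2n$. We first consider the value

$$(R_1,R_2,R_3)=R^*=\big(n-1,\ \tfrac12e^{-2n},\ \tfrac34\big).$$

Here $z=(n/2-e^{-2n},\,n/2)$, so $\lambda=2Z=n$, which is admissible. Write $\beta-\beta^0=(x,y)$, so that $v=-(x,y)$.

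*Condition (1) holds at $R^*$.* Dropping the third term of $D$ gives

$$D(v)\ge(n-1)\psi(-x)+\tfrac12e^{-2n}\psi(2x).$$

The ratio $\psi(-x)/x^2=\int_0^1(1-t)e^{-tx}\,dt$ decreases on $\mathbb R$, and $\psi(-m)>m-1$. So for $x\le m$, the first term is at least $\kappa x^2$.

For $x\ge m$, the ratio $\psi(2x)/x$ increases, and $\psi(2m)\ge e^{2m}/2$. Since $m\le2n$ and $e^{\sqrt n}>4n$, the second term is at least

$$\frac{e^{2\sqrt n}}{4m}\,x\ge2nx=Lx .$$

Thus $D(v)\ge\min\{\kappa x^2,L|x|\}$ for all $v$.

*The minimizer at $R^*$.* The function $Q$ is strictly convex. On the open region $x<2n$, $y>0$, it equals, up to a constant,

$$\Big\{(n-1)e^{-x}+\tfrac12e^{2(x-n)}-x\Big\}+\Big\{\tfrac34e^{2n(y-x)}-n(y-x)\Big\}.$$

Its gradient vanishes when

$$e^{2(x-n)}=1+(n-1)e^{-x},\qquad y=x-\frac{\log(3/2)}{2n}.$$

The first equation has a root in $(n,n+1)$. The resulting point lies in the region, and so is the unique global minimizer. It has $x+y>2n-1$, and therefore

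$$\frac{\|\widehat\beta-\beta^0\|_1}{\lambda s_0/(c_0M)}>\frac{2n-1}{n}\cdot\frac{(n-1)(m-1)}{m^2}. \tag{10}$$

The right side exceeds $1.77$ at $n=100$ and tends to 2 as $n\to\infty$. Choose $n$ so that it exceeds $C$. Because $x,y>0$, the error in the log SDF at $f=0$ is $2n(x+y)=B\|\widehat\beta-\beta^0\|_1$, so (6) is an equality.

*The event has positive probability.* Consider the open box $R_j^*<R_j<R_j^*+\epsilon$, $j=1,2,3$. Condition (1) holds throughout the box, because $D$ is nondecreasing in each $R_j$. The value $\lambda=2Z$ is continuous in $R$. So is the stationary point above, by the implicit function theorem, since the Hessian there is positive definite. For small $\epsilon$, admissibility, the signs of $x$ and $y$, and the strict inequality (10) therefore persist.

For $N=8$, no $h_t$ vanishes. The three tapered Fourier coefficients at $1/8$, $2/8$, and $3/8$ consequently take every value in $\mathbb C^3$ as $(X_1,\ldots,X_8)$ ranges over $\mathbb R^8$. The preimage of the box is thus nonempty and open. Since $S>0$, the sample has a positive density, and this preimage has positive probability.

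*Assumption (A2) holds as $M\to\infty$.* Keep $n$ fixed and let $U_\pm=\sum_{f_j\in I_\pm}R_j$. As $\psi(u)\ge u^2/2$ for $u\ge0$,

$$D(v)\ge2n^2v_1^2\min\{U_+,U_-\}.$$

Since $c_0<1/3$, it suffices to show that $U_\pm/M\to1/8$ in probability.

Let $\sigma_\tau$ be the autocovariance sequence, which is absolutely summable because $S$ is smooth. Then

$$E\,\widehat S^{(\mathrm{mt})}(f)=\sum_{|\tau|<N}\sigma_\tau e^{-i2\pi f\tau}\sum_{t=1}^{N-|\tau|}h_th_{t+|\tau|}.$$

The inner sum is at most one in absolute value and tends to one for each $\tau$. By dominated convergence, $ER_j\to1$ uniformly in $j$, and so $EU_\pm/M\to1/8$.

Finally, $U_\pm=X^TG_\pm X$ for nonnegative definite matrices $G_\pm$. Parseval's identity and $Nh_t^2\le2$ give the operator norm bound $\|G_\pm\|\le2/\min S$. The covariance matrix $\Sigma$ of the sample has $\|\Sigma\|\le\max S$. Hence

$$\operatorname{var}(U_\pm)=2\operatorname{tr}\{(G_\pm\Sigma)^2\}\le8N(\max S/\min S)^2,$$

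and Chebyshev's inequality gives the required convergence. ∎
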